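# Optimal PAC-Bayesian Margin Bounds for Majority Votes and Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how far the risk of a majority vote can exceed its training error, given its divergence from the prior and the whole distribution of its training margins. The answer is an explicit functional of the probit loss. We prove a PAC-Bayes theorem with this functional as its complexity term. We also prove a converse for each margin vector separately: for any margins in $[-1/2,1/2]$ and any divergence above a polylogarithmic threshold, linear classifiers with Gaussian posteriors attain the bound.

## 1. Introduction

A learner that minimizes a risk bound can only exploit what the bound is able to certify. Germain et al. (2009) argued that tight bounds must use data-dependent quantities such as the distribution of margins, and they trained linear classifiers by minimizing PAC-Bayes bounds of this kind. Their bounds concern a randomized Gibbs classifier and reach the deterministic classifier at the price of a factor of 2. This leaves a basic question. What is the best guarantee that the training margins can give?

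Most of margin theory reads the margin distribution at one point, through the fraction $L_\gamma$ of the $m$ training margins that are at most $\gamma$ (Schapire et al., 1998; Langford et al., 2001; Gao & Zhou, 2013). For linear classifiers, Larsen and Schalburg (2025) proved that, at fixed confidence, the risk is at most

$$L_\gamma+O\left(\sqrt{\frac{L_\gamma\ln(e/L_\gamma)}{\gamma^2m}}+\frac{\ln(e\gamma^2m)}{\gamma^2m}\right).\tag{1}$$

This matches a lower bound of Grønlund et al. (2020). However, that lower bound prescribes only $\gamma$ and $L_\gamma$, so it does not say what can be gained from the other margins. Bounds that use more of the distribution exist (Koltchinskii & Panchenko, 2002; Garg et al., 2002; Langford & Shawe-Taylor, 2003; Lacasse et al., 2006). To our knowledge, none has been shown to be optimal for general margin distributions.

We define a functional $\Delta$ of the margin vector and of the Kullback-Leibler divergence. Theorem 2.1 bounds the generalization gap of every majority vote by a constant times $\Delta$, plus the usual confidence terms. Theorem 4.1 starts from a prescribed margin vector and produces a linear classifier with *exactly* those training margins and a gap of order $\Delta$. In the range of that theorem, no bound based on margins and divergence can improve on our gap by more than a constant factor, at any margin vector.

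The gain over (1) can be polynomial. With a constant training error and evenly spread margins, the best choice of $\gamma$ in (1) gives a gap of order $m^{-1/4}$, whereas $\Delta$ has order $m^{-1/3}$.

The classical argument approximates a posterior $Q$ by $\beta$ sampled voters, at a cost of $\beta\,\mathrm{KL}(Q\|P)$. Each precision $\beta$ therefore spends the whole divergence again. We construct approximations that are as accurate, but for which all precisions share a single copy of the divergence. The proof draws on PAC-Bayesian and information-theoretic chaining (Audibert & Bousquet, 2007; Asadi et al., 2018), priors on a double sample (Catoni, 2007), and lossy compression of the learner's output (Sefidgaran et al., 2022). The telescoping across precisions is akin to the interpolation method of van Handel (2018).

## 2. PAC-Bayesian Theory of Margin Distributions

The training set $S$ consists of $m\ge2$ independent examples from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. Let $P$ be a prior and $Q$ a posterior on a set $\mathcal H$ of binary classifiers. The *margin* of the majority vote $B_Q$ is
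$$M_Q(\mathbf x,y)=\mathop{\mathbf E}_{h\sim Q}\,y\,h(\mathbf x).$$
Ties count as errors, so $R(B_Q)=\Pr_D(M_Q\le0)$. Let $\mathbf t_Q\in[-1,1]^m$ be the vector of training margins. If $L(\mathbf t)$ denotes the fraction of nonpositive entries of $\mathbf t$, the training error is $R_S(B_Q)=L(\mathbf t_Q)$.

The letters $c,C$ denote positive universal constants, and $u\lesssim v$ means $u\le Cv$. We make the customary measurability assumptions. The probit loss $\Phi(u)$ is the probability that a standard normal variable exceeds $u$. For $u\ge 0$ it satisfies $ce^{-u^2}\le\Phi(u)\le e^{-u^2/2}$.

Suppose that we add Gaussian noise of variance $1/s$ to a margin $u$, and then guess its sign by comparison with a threshold $\theta\in[-\infty,\infty]$. The guess is wrong with probability
$$\varphi_{s,\theta}(u)=\begin{cases}\Phi(\sqrt s\,(u-\theta))&\text{if }u>0,\\ \Phi(\sqrt s\,(\theta-u))&\text{if }u\le0.\end{cases}$$
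For a vector $\mathbf t$, define
$$a(s)=\min_\theta\frac1m\sum_{i=1}^m\varphi_{s,\theta}(t_i),\qquad p(s)=\frac1m\sum_{i:\,t_i>0}\Phi(\sqrt s\,t_i).$$
Thus $a(s)$ measures how hard it is to tell errors from correct predictions at precision $s$, and $p(s)$ is the probit loss of the correct predictions. For $K>0$, put
$$\Delta(\mathbf t,K)=\inf_{\tau>0}\left\{p(\tau)+\frac1\tau\int_0^\tau a(s)\,ds+\frac{\tau K}{m}\right\}.\tag{2}$$

**Theorem 2.1.** *For any $D$, $\mathcal H$, $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ with finite $\mathrm{KL}(Q\|P)$ and $R_S(B_Q)\le1/2$ satisfies*
$$R(B_Q)\le R_S(B_Q)+C\left[\Delta\big(\mathbf t_Q,1+\mathrm{KL}(Q\|P)\big)+\sqrt{\frac{R_S(B_Q)\ln(1/\delta)}m}+\frac{\ln(1/\delta)}m\right].$$

### 2.1. Proof of the theorem

We begin with elementary properties of $\Delta$.

**Lemma 2.1.**

*(i) The functions $p$ and $a$ are nonincreasing.*

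*(ii) $\Delta$ does not increase when a positive margin increases or a nonpositive margin decreases. Moreover, $\Delta(\lambda\mathbf t,K)=\Delta(\mathbf t,K/\lambda^2)$ for $\lambda>0$, and $\Delta(\mathbf t,\lambda K)\le\lambda\Delta(\mathbf t,K)$ for $\lambda\ge1$.*

*(iii) If $\mathbf t\in[-1,1]^m$, $L=L(\mathbf t)\le1/2$ and $K\ge1$, then $\Delta(\mathbf t,K)$ is at least $c$ times each of*
$$\min\{1,K/m\},\qquad\frac{\ln m}m,\qquad\min\Big\{L,\sqrt{LK\ln(1/L)/m}\Big\}.$$

*Proof.* (i) The claim on $p$ is clear. Pick an entry of $\mathbf t$ uniformly and observe it with noise of variance $1/s$. Given the observation $v$, the odds that the entry is positive are
$$\sum_{t_i>0}e^{st_iv-st_i^2/2}\Big/\sum_{t_i\le0}e^{st_iv-st_i^2/2},$$
which is monotone in $v$. Hence a threshold rule is optimal and $a(s)$ is the Bayes error. Additional independent noise cannot lower it.

(ii) This is immediate from the definitions.

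(iii) We have $p(\tau)\ge\Phi(\sqrt\tau)/2\ge ce^{-\tau}$. Comparing $\tau$ with $1$, and then with $\frac12\ln m$, gives the first two bounds. A threshold $\theta\le-1$ has error at least $L/2$, and any other threshold has error at least $\Phi(2\sqrt s)/2$. So $a(s)\ge cL$ for $s\le s_0=\frac14\ln(1/L)$. The expression in (2) is then at least $cL\min\{1,s_0/\tau\}+\tau K/m$, which gives the third bound. ∎

The next lemma replaces the sampling of voters. Its proof uses the classical optimality condition of rate-distortion theory and of mixture likelihoods (Berger, 1971; Lindsay, 1983). We write $Q(f)$ for the mean of $f$ under $Q$.

**Lemma 2.2.** *Let $\Sigma$ be the simplex of distributions on a finite set, let $Q$ be a random element of $\Sigma$ with finitely many values, and let $\beta>0$. To a distribution $\Pi$ on $\Sigma$ and a rule that draws $V\in\Sigma$ from a distribution $W_Q$, assign the cost*
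$$\mathbf E\,\mathrm{KL}(Q\|V)+\frac1\beta\,\mathbf E\,\mathrm{KL}(W_Q\|\Pi).$$
*Some pair $(\Pi,W)$ of minimal cost satisfies, for every $f$ with values in $[-1,1]$ and every $u\ge0$,*
$$\Pr\big(Q(f)-V(f)\ge u\mid V\big)\le e^{-\beta u^2/2}\quad\text{almost surely.}$$

*Proof.* For fixed $\Pi$, the best rule is the Boltzmann distribution
$$W_Q(dV)=\frac{e^{-\beta\mathrm{KL}(Q\|V)}}{Z(Q)}\,\Pi(dV),$$
and its cost is $-\beta^{-1}\mathbf E\ln Z(Q)$. The function $V\mapsto e^{-\beta\mathrm{KL}(Q\|V)}$ is continuous on the compact set $\Sigma$, so a minimizing $\Pi$ exists. Its cost is finite, as comparison with a point mass in the interior of $\Sigma$ shows.

Differentiating the cost along $(1-\epsilon)\Pi+\epsilon\delta_U$ at $\epsilon=0$ gives
$$F(U):=\mathbf E\,\frac{e^{-\beta\mathrm{KL}(Q\|U)}}{Z(Q)}\le1\qquad\text{for all }U\in\Sigma.$$
Since $\int F\,d\Pi=1$, we have $F(V)=1$ almost surely. The conditional law of $Q$ given $V$ therefore has density $e^{-\beta\mathrm{KL}(Q\|V)}/Z(Q)$ with respect to the law of $Q$. Consequently,
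$$\mathbf E\big[e^{\beta(\mathrm{KL}(Q\|V)-\mathrm{KL}(Q\|U))}\mid V\big]\le F(U)\le1 .$$
Take $U$ proportional to $Ve^{uf}$. By Hoeffding's lemma,
$$\mathrm{KL}(Q\|V)-\mathrm{KL}(Q\|U)=uQ(f)-\ln V(e^{uf})\ge u\big(Q(f)-V(f)\big)-u^2/2 .$$
Markov's inequality completes the proof. ∎

We now prove the theorem for fixed values of the parameters.

**Proposition 2.1.** *Fix $K\ge1$, $J>0$ and an integer $T\ge0$ such that $\kappa:=4^{-T}mJ\ge1$. With probability at least $1-2e^{-\kappa}$, every $Q$ with*
$$\mathrm{KL}(Q\|P)\le K,\qquad R_S(B_Q)\le4^TJ,\qquad\Delta(\mathbf t_Q,K)<J\tag{3}$$
*satisfies $R(B_Q)-R_S(B_Q)\le C_1J$, where $C_1$ is universal.*

*Proof.* Put $\tau=mJ/K$ and, for $0\le j\le T$,
$$\eta_j=4^{j-T},\qquad\tau_j=\eta_j\tau,\qquad\sigma_j=\frac1{2\sqrt{\tau_j}} .$$
Under (3), the expression in (2) is below $J$ at some point, and that point is smaller than $\tau$. By Lemma 2.1(i), we get $p(\tau)+\tau^{-1}\int_0^\tau a\le J$. Since $\frac34\tau_ja(\tau_j)\le\int_{\tau_j/4}^{\tau_j}a$, it follows that
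$$p(\tau)+\sum_{j=0}^T\eta_j\,a(\tau_j)\le\tfrac43J.\tag{4}$$

**Step 1: a double sample.** Let $S'$ be an independent copy of $S$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, and $J\ge1/m$. It therefore suffices to bound by $e^{-\kappa}$ the probability that some $Q$ satisfies (3) and
$$R_{S'}(B_Q)-R_S(B_Q)>(C_1-1)J .$$

Fix $m$ pairs of examples, and let a uniform $\xi\in\{\pm1\}^m$ decide which member of each pair goes to $S$. Suppose that a fraction at least $e^{-\kappa}$ of the vectors $\xi$ admit such a $Q$. From now on, $\xi$ is uniform among these vectors and $Q=Q(\xi)$ is a witness. We will show that
$$\mathbf E\big[R_{S'}(B_Q)-R_S(B_Q)\big]\lesssim J,\tag{5}$$
which is a contradiction when $C_1$ is large.

Identify classifiers that agree on the $2m$ fixed examples. This makes $\mathcal H$ finite, preserves the margins on these examples, and does not increase $\mathrm{KL}(Q\|P)$. For a function $g$ on the $2m$ examples, let $S(g)$ and $S'(g)$ be its two sample means, and let $A(g)=S(g)+S'(g)$. The operator $A$ does not depend on $\xi$. Write $M=M_Q$ and $\ell=I(M\le0)$, where $I$ is the indicator function.

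**Step 2: approximations of $Q$.** For each $j$, choose $\theta_j=\theta_j(\xi)\in[-1,1]\cup\{\pm\infty\}$ such that $\varphi_j:=\varphi_{\tau_j,\theta_j}(M)$ satisfies
$$S(\varphi_j)\le2a(\tau_j).$$
This is possible because replacing a threshold outside $[-1,1]$ by the infinity of the same sign at most doubles its error. Round each finite $\theta_j$ to the nearest multiple $\tilde\theta_j$ of $\sigma_j$, and leave infinite thresholds unchanged. The vector $\Theta_j=(\tilde\theta_0,\dots,\tilde\theta_j)$ ranges over a set $\mathcal T_j$ of size at most $(5+4\sqrt{\tau_j})^{j+1}$. As $\tau_j=4^j\kappa/K$, we have $\ln|\mathcal T_j|\lesssim(j+1)^2\kappa$.

Apply Lemma 2.2 with $\beta_j=4\tau_j=\sigma_j^{-2}$ to the conditional law of $Q$ given $\Theta_j$. This gives a prior $\Pi_j$, which depends on $\Theta_j$, and a random distribution $V_j$. Draw the $V_j$ independently given $\xi$, and put $X_j=M_{V_j}$. At each of the $2m$ examples,
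$$\Pr\big(\pm(M-X_j)\ge u\sigma_j\mid\Theta_j,V_j\big)\le e^{-u^2/2}.\tag{6}$$

Let $I_j$ be the expectation of $\mathrm{KL}(W_Q\|\Pi_j)$ at level $j$, and let $c_j=\mathbf E\,\mathrm{KL}(Q\|V_j)+I_j/\beta_j$ be the average minimal cost. The constant choice $V=P$ shows that $c_0\le K$. Since $\Theta_{j+1}$ determines $\Theta_j$, the pair used at level $j$ is also available at level $j+1$. Hence
$$c_{j+1}\le c_j-\tfrac34I_j/\beta_j .$$
Together with $I_T/\beta_T\le c_T$, this gives the central estimate
$$\sum_{j=0}^T\frac{I_j}{\beta_j}\le\frac43K .$$
Put $k_j=\kappa+\ln|\mathcal T_j|+I_{j-1}+I_j$, with $I_{-1}=0$. Since $\kappa/\eta_0=\tau K=mJ$, we obtain
$$\sum_{j=0}^T\frac{k_j}{\eta_jm}\lesssim J.\tag{7}$$

**Step 3: change of measure.** Consider the following reference law for $(\xi,\Theta_j,V_{j-1},V_j)$, where $V_{-1}$ is omitted. The vector $\Theta_j$ is uniform on $\mathcal T_j$. Given $\Theta_j$, the distributions $V_{j-1}$ and $V_j$ are drawn independently from their priors. The vector $\xi$ is uniform on $\{\pm1\}^m$ and independent of the rest. By the chain rule, the actual law has divergence at most $k_j$ from this one.

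Let $g$ be a bounded function determined by $(\Theta_j,V_{j-1},V_j)$, and let $\eta>0$. Under the reference law, Hoeffding's lemma gives
$$\mathbf E\exp\big(\eta m[S'(g)-S(g)]-\eta^2mA(g^2)\big)\le1.$$
The Donsker-Varadhan inequality then gives, under the actual law,
$$\mathbf E[S'(g)-S(g)]\le\eta\,\mathbf EA(g^2)+\frac{k_j}{\eta m}.\tag{8}$$
If $0\le g\le1$, the choice $\eta=1/2$ yields
$$\mathbf EA(g)\le4\,\mathbf ES(g)+4k_j/m.\tag{9}$$

Call an example *close* if $|M-X_j|\le3\sigma_j$. By (6), each example fails to be close with conditional probability below $1/8$. Suppose that $0\le g\le 1$ is determined by $(\Theta_j,V_j)$, and that $g\le f$ on close examples for some random $f\ge0$. Then $\mathbf ES(g)\le\mathbf ES(f)+\frac18\mathbf EA(g)$, so (9) gives
$$\mathbf EA(g)\le8\,\mathbf ES(f)+8k_j/m.\tag{10}$$

**Step 4: predicting the errors.** Let $\ell_j=I(X_j\le\tilde\theta_j)$ and $e_j=\mathbf ES(|\ell_j-\ell|)$. We compare both $\ell$ and $\ell_j$ with $I(M\le\tilde\theta_j)$.

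If $\ell\ne I(M\le\tilde\theta_j)$, then $\varphi_j\ge\Phi(1/2)$. By (6), the event $\ell_j\ne I(M\le\tilde\theta_j)$ has conditional probability at most $g=e^{-u^2/2}$, where $u=|X_j-\tilde\theta_j|/\sigma_j$. On close examples, $\varphi_j\ge\Phi((u+4)/2)\ge cg$. Hence (10) gives
$$e_j\lesssim\mathbf E\,a(\tau_j)+k_j/m .$$
With (4) and (7), this shows that $\sum_j\eta_je_j\lesssim J$.

At the last level we also need the errors on $S'$ that $\ell_T$ misses. By (6), the conditional mean of $(\ell-\ell_T)_+$ is at most
$$g'=I(X_T>\tilde\theta_T)\,e^{-u^2/2},\qquad u=\max\{X_T,0\}/\sigma_T .$$
Consider a close example with $g'>0$. If $M>0$, then $\Phi(\sqrt\tau M)\ge\Phi((u+3)/2)\ge cg'$. If $M\le0$, then $\theta_T-M\le4\sigma_T$, so $\varphi_T\ge\Phi(2)$. Therefore (10) gives
$$\mathbf ES'\big((\ell-\ell_T)_+\big)\le\mathbf EA(g')\lesssim\mathbf E[p(\tau)+a(\tau)]+k_T/m\lesssim J .$$

**Step 5: summation.** Put $\ell_{-1}=0$ and $e_{-1}=\mathbf ES(\ell)$, so that $\eta_0e_{-1}\le J$. We have
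$$S'(\ell)-S(\ell)\le S'\big((\ell-\ell_T)_+\big)+S(|\ell_T-\ell|)+\sum_{j=0}^T(S'-S)(\ell_j-\ell_{j-1}).$$
By Step 4, the first two terms have mean $O(J)$. By (8) with $\eta=\eta_j$, followed by (9), the $j$th term of the sum has mean at most
$$4\eta_j(e_j+e_{j-1})+\frac{5k_j}{\eta_jm}.$$
These quantities add up to $O(J)$, which proves (5). ∎

*Proof of Theorem 2.1.* Let $\Lambda=\ln(1/\delta)$. Apply Proposition 2.1 to all triples $(K,J,T)$ in which $K\ge1$ and $J$ are powers of two, $v:=4^TJ\le2$, and
$$\kappa\ge\Lambda+\log_2K+\log_2(2/v)+3.\tag{11}$$
For fixed $K$ and $v$, the values $\kappa=16^{-T}mv$ form a geometric sequence. The total failure probability is therefore at most $4\delta e^{-3}(1-e^{-1})^{-2}<\delta$.

Given $Q$, let $L=R_S(B_Q)$ and let $E$ be the bracket in the theorem. Let $K$ be the least power of two that is at least $1+\mathrm{KL}(Q\|P)$. Let $J$ be the least power of two above $C'E$, where $C'$ is a large constant. Let $T\ge0$ be minimal with $L\le4^TJ$. Then (3) holds by Lemma 2.1(ii). We may assume that $J\le1$, since the claim is otherwise trivial, and then $v\le2$.

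It remains to check (11), for which we use Lemma 2.1(iii). If $T=0$, then $\kappa=mJ\ge cC'(\Lambda+K+\ln m)$ and $v\ge1/m$. If $T\ge1$, then $v\ge L>J$ and
$$\kappa\ge\frac{mJ^2}{4L}\ge cC'^2\big(\Lambda+K\ln(1/L)\big).$$
In both cases (11) holds for large $C'$. Thus $R(B_Q)-L\le C_1J\le2C_1C'E$. ∎

### 2.2. Particular cases

Any choice of thresholds in the definition of $a(s)$ gives a risk bound. The simplest choice replaces the smallest squared margin by the harmonic mean of the squared margins.

**Corollary 2.1.** *For any $\mathbf t$ and $K$,*
$$\Delta(\mathbf t,K)\le\frac1m\inf_{\tau>0}\left\{\sum_{i=1}^m\frac2{1+\tau t_i^2}+\tau K\right\}\le\frac1m\sqrt{8K\sum_{i=1}^m t_i^{-2}}\,.$$

*Proof.* Take $\theta=0$. Since $\int_0^\infty\Phi(\sqrt s\,|t|)\,ds=1/(2t^2)$ and $\Phi(\sqrt s\,|t|)\le1/2$,
$$\Phi(\sqrt\tau|t|)\le\frac1\tau\int_0^\tau\Phi(\sqrt s\,|t|)\,ds\le\frac1{1+\tau t^2}.$$
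For the second inequality, drop the $1$ in the denominator and optimize over $\tau$. ∎

The next choice shows that our bound on the gap is never worse than that of (1) by more than a constant factor. It also extends this form of bound to arbitrary votes.

**Corollary 2.2.** *If $L=L(\mathbf t)$, $\gamma>0$ and $\epsilon=K/(\gamma^2m)\le1$, then*
$$\Delta(\mathbf t,K)\lesssim(L_\gamma-L)+\sqrt{\epsilon L\ln(e/L)}+\epsilon\ln(e/\epsilon).$$

*Proof.* The thresholds $-\infty$ and $\gamma/2$ give $a(s)\le L_\gamma-L+\min\{L,e^{-s\gamma^2/8}\}$. The minimum has integral $8L\ln(e/L)/\gamma^2$. Also, $p(\tau)\le L_\gamma-L+e^{-\tau\gamma^2/2}$. Now take $\tau\gamma^2=\sqrt{L\ln(e/L)/\epsilon}+2\ln(e/\epsilon)$. ∎

The two corollaries can be far apart. Suppose that at most a fraction $(2r)^\alpha$ of the margins lie in $[-r,r]$, for every $r$. The mean of $1/(1+\tau t_i^2)$ is then $O(\tau^{-\alpha/2})$, $O(\tau^{-1}\ln\tau)$ or $O(\tau^{-1})$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. With $\epsilon=K/m\le1/2$, and up to constants depending on $\alpha$, Corollary 2.1 bounds $\Delta$ by
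$$\epsilon^{\alpha/(\alpha+2)}\quad(\alpha<2),\qquad\sqrt{\epsilon\ln(1/\epsilon)}\quad(\alpha=2),\qquad\sqrt\epsilon\quad(\alpha>2).$$
For margins that follow this power law on both sides of zero, the best single threshold gives only $\epsilon^{\alpha/(2\alpha+2)}$.

## 3. Application to Linear Classifiers

Let $h_{\mathbf w}(\mathbf x)=\mathrm{sgn}(\mathbf w\cdot\boldsymbol\phi(\mathbf x))$, and represent an example by the unit vector $\mathbf z=y\boldsymbol\phi(\mathbf x)/\|\boldsymbol\phi(\mathbf x)\|$. Following Langford and Shawe-Taylor (2003) and Germain et al. (2009), take $P=N(\mathbf 0,\mathbf I)$ and $Q_{\mathbf w}=N(\mathbf w,\mathbf I)$. Then
$$\mathrm{KL}(Q_{\mathbf w}\|P)=\tfrac12\|\mathbf w\|^2,\qquad M_{Q_{\mathbf w}}=\psi(\mathbf w\cdot\mathbf z),\qquad\psi(u):=1-2\Phi(u).$$
The function $\psi$ is odd and increasing, so the vote is $h_{\mathbf w}$ itself. Moreover, $|\psi(u)|\le|u|$ for all $u$, and $|\psi(u)|\ge|u|/2$ for $|u|\le1$. Let $\boldsymbol\gamma_{\mathbf w}$ be the vector of normalized margins $\mathbf w\cdot\mathbf z_i/\|\mathbf w\|$.

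**Corollary 3.1.** *In any dimension, with probability at least $1-\delta$, every $\mathbf w\neq\mathbf 0$ with $R_S(h_{\mathbf w})\le1/2$ satisfies*
$$R(h_{\mathbf w})\le R_S(h_{\mathbf w})+C\left[\Delta(\boldsymbol\gamma_{\mathbf w},1)+\sqrt{\frac{R_S(h_{\mathbf w})\ln(1/\delta)}m}+\frac{\ln(1/\delta)}m\right].$$

*Proof.* Apply Theorem 2.1 with $\|\mathbf w\|=1$, and then Lemma 2.1(ii). ∎

### 3.1. The resulting objective function

Let $\|\mathbf w\|^2$ play the role of $\tau$. Apart from the confidence terms, minimizing this bound means minimizing
$$mR_S(h_{\mathbf w})+C\left[\sum_{i:\,\mathbf w\cdot\mathbf z_i>0}\Phi(\mathbf w\cdot\mathbf z_i)+\|\mathbf w\|^2+\int_0^1\min_\theta\sum_{i=1}^m\varphi_{s,\theta}(\mathbf w\cdot\mathbf z_i)\,ds\right].$$
The first two terms in the bracket are the probit loss and the regularizer of Germain et al. (2009), with the loss restricted to correct predictions. Each training error is charged exactly 1. The remaining cost of noise is the integral, which measures how closely errors and correct predictions meet at all coarser scales.

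## 4. Optimality of the Bound

**Theorem 4.1.** *There are universal constants $c,C_2>0$ with the following property. Let $\mathbf t\in[-\frac12,\frac12]^m$ satisfy $L(\mathbf t)\le1/2$, and let $C_2\ln^3m\le K\le m$. Then there is a distribution $D$ on a finite-dimensional feature space such that, with probability at least $0.9$, some $\mathbf w$ satisfies:*

1. *$\mathrm{KL}(Q_{\mathbf w}\|P)=K$;*
2. *the training margins of $Q_{\mathbf w}$ are a permutation of $\mathbf t$;*
3. *$R(h_{\mathbf w})\ge R_S(h_{\mathbf w})+c\,\Delta(\mathbf t,K)$.*

As in Grønlund et al. (2020), the classifier will err on regions that the sample under-represents. Here we must do this at many scales at once, and then reproduce $\mathbf t$ exactly.

### 4.1. Three lemmas

Put $n=m\Delta(\mathbf t,K)/3$ and $\tau=n/K$. Let $t_1^+\le t_2^+\le\cdots$ be the positive entries of $\mathbf t$. Let $t_1^-\le t_2^-\le\cdots$ be the absolute values of the other entries. Extend both lists by $+\infty$, and call the index in a list the *rank*.

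A *window* consists of integers $i,k\ge1$ and numbers $r,\eta\in(0,1]$ such that
$$r^2\le\frac{64\ln(ek)}{\tau\eta}.\tag{12}$$
It is of one of three kinds:

- kind $+$: $t^+_{ki}\le r$ and $t_i^-\le r$;
- kind $-$: $t^-_{ki}\le r$ and $t_i^+\le r$;
- kind $0$: $t^+_{ki}\le r$ and $\eta=1$.

**Lemma 4.1.** *Let $1\le i_0\le n/36$. There is a family of windows, all with $i\ge i_0$, such that $n/4\le\sum i\eta\le n$. It consists either of one window of kind $0$, or of windows of kinds $\pm$ whose values of $i$ are distinct powers of two.*

*Proof.* By (2), either $mp(\tau)\ge n$ or $m\int_0^\tau a\ge n\tau$.

In the first case, take $i=\lfloor n/2\rfloor$. If $(t_{ki}^+)^2>4\ln(ek)/\tau$ for all $k\geq1$, then
$$mp(\tau)\le i+i\sum_{k\ge1}(ek)^{-2}<n,$$
a contradiction. So some $k$ gives a window of kind $0$ with $r=t^+_{ki}$.

In the second case, define the nonincreasing sequence
$$s_i=\max_{k\ge1}\frac{\ln(ek)}{\min\{t_i^-+t_{ki}^+,\ t_i^++t_{ki}^-\}^2}.$$
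We claim that $s\ge64s_i$ implies $ma(s)\le3i$. If $t_i^+$ or $t_i^-$ is infinite, an infinite threshold proves the claim. Otherwise suppose that $t_i^+\ge t_i^-$, the other case being symmetric, and take $\theta=t_i^+/2$. A positive margin of rank at least $ki$ exceeds $\theta$ by at least $(t_i^-+t_{ki}^+)/4$. A nonpositive margin of rank at least $ki$ lies below $\theta$ by at least $(t_i^++t_{ki}^-)/2$. In both cases $\varphi_{s,\theta}\le(ek)^{-2}$. Hence $ma(s)\le2i+2i\sum_k(ek)^{-2}\le3i$, as claimed.

It follows that $ma(s)\le3+3\,|\{i:64s_i>s\}|$. With $\eta_i=\min\{1,64s_i/\tau\}$, integration over $[0,\tau]$ gives $\sum_i\eta_i\ge n/3-1$. Since $\eta_i$ is nonincreasing, the sum of $i\eta_i$ over the powers of two $i\ge i_0$ is at least $n/3-1-2i_0\ge n/4$.

For each such $i$ with $\eta_i>0$, take the $k$ that attains $s_i$, and let $r$ be the corresponding minimum. This is a window of kind $+$ or $-$. Finally, decrease the $\eta_i$ if the sum exceeds $n$, which preserves (12). ∎

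**Lemma 4.2.** *Let $N\ge e^{30}$ be an integer, $\omega=(\ln N)/10$ and $\lambda\ge4\omega$. Consider $N$ disjoint sets of probability $\lambda/m$ each, and count the training examples in them. Each of the following events has probability at least $0.99$:*

- *$(+)$ some count is at most $\lambda-\sqrt{\omega\lambda}$;*
- *$(-)$ some count lies in $[\lambda+\sqrt{\omega\lambda},\,6\lambda]$;*
- *$(0)$ some count is zero, provided that $\lambda\le8\omega$.*

*Proof.* We use the reverse Chernoff bound of Klein and Young (2015). If $Y$ is binomial with mean $\lambda$ and success probability at most $1/2$, and if $0<\epsilon\le1/2$ and $\epsilon^2\lambda\ge3$, then both $\Pr(Y\le(1-\epsilon)\lambda)$ and $\Pr(Y\ge(1+\epsilon)\lambda)$ are at least $e^{-9\epsilon^2\lambda}$.

With $\epsilon^2\lambda=\omega$, both tails are at least $N^{-0.9}$. When $\lambda\le8\omega$, we also have $\Pr(Y=0)\ge N^{-0.9}$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so the probability that no count falls in a given tail is at most $\exp(-N^{0.1})$. Finally, some count exceeds $6\lambda$ with probability at most $N2^{-6\lambda}\le e^{-6\omega}$. ∎

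**Lemma 4.3.** *There are unit vectors $\boldsymbol\chi(1),\dots,\boldsymbol\chi(2^d)$ such that every function $g$ on $\{1,\dots,2^d\}$ with $|g|\le G$ and total variation at most $V$ can be written $g(x)=\mathbf v\cdot\boldsymbol\chi(x)$, with $\|\mathbf v\|^2\le(d+1)(G^2+2dGV)$.*

*Proof.* Use one coordinate for each dyadic interval. Let $\boldsymbol\chi(x)$ equal $(d+1)^{-1/2}$ on the intervals that contain $x$, and $0$ elsewhere. Give the root the coefficient $g(1)$. Give any other interval $U$, with parent $U'$, the coefficient $g(\min U)-g(\min U')$. The coefficients along the path to $x$ add up to $g(x)$. At each depth, their absolute values are at most $2G$ and sum to at most $V$. Multiply them by $\sqrt{d+1}$ to obtain $\mathbf v$. ∎

### 4.2. The construction

*Proof of Theorem 4.1.* We first fix a small constant $\rho$, and then take $C_2$ large in terms of $\rho$. This forces $m$ to be large. The implicit constants below depend on neither. With $L=L(\mathbf t)$, Lemma 2.1(iii) gives
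$$n\ge cK\qquad\text{and}\qquad n\ge c\sqrt{mLK}.\tag{13}$$
Apply Lemma 4.1 with $i_0=(4/\rho)\ln m$. There are $O(\ln m)$ windows, and each has $ki\le m$.

**The distribution.** For each window, put
$$N=\lceil e^{30}\sqrt k\,\rceil,\quad\omega=\frac{\ln N}{10},\quad\nu=\rho i,\quad b=\Big\lceil\frac{\nu\eta^2}{8\omega}\Big\rceil,\quad\lambda=\frac\nu b .$$
We have $\ln(ek)/20\le\omega\le\ln m\le\nu/4$. Hence $\lambda\ge4\omega$, and $\lambda\le8\omega$ for kind $0$. Summing over the windows and using (12), we get
$$\sum b\sqrt{\omega\lambda}\ge\sum\frac{\nu\eta}{\sqrt8}\ge\frac{\rho n}{12},\qquad\sum br^2\lesssim\ln m+\rho K.\tag{14}$$
For every $q\ge1$, summing geometric series over the windows gives
$$\sum_{i\le q}\nu\lesssim\rho q,\qquad\sum_{ki\le q}N\nu\lesssim\rho\sum_{i\le q}\sqrt{qi}\lesssim\rho q.\tag{15}$$

Each window receives a *region* made of $b$ *blocks*. Each block contains $N$ *clusters* of probability $\lambda/m$. By (15), the regions have total probability at most $1/2$. The remaining probability forms the *free region*.

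Split the clusters and the free region into atoms of probability at most $m^{-3}$, using at most $2m^3$ atoms. Order the atoms so that all clusters and regions are intervals. Put the regions of kind $-$ first, the free region next, and the other regions last. Atom $x$ has label $+1$ and feature vector
$$\mathbf z(x)=\big(\boldsymbol\chi(x),\mathbf e(x),0\big)/\sqrt2 .$$
Here $\boldsymbol\chi$ comes from Lemma 4.3 with $d=O(\ln m)$. The vector $\mathbf e(x)$ is a standard basis vector that identifies the cluster of $x$, with the free region treated as one more cluster.

**A good sample.** The *deficit* $\mathrm{def}(U)$ of a set $U$ is $mD(U)$ minus the number of training examples in $U$. A block *succeeds* if the event of Lemma 4.2 for its kind occurs. With probability at least $0.9$, all of the following hold:

- (a) The training examples lie on distinct atoms.
- (b) The region of each window contains at most $2N\nu$ examples.
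- (c) Every initial segment $U$ has $\mathrm{def}(U)\ge-C\big(\sqrt{mD(U)\ln m}+\ln m\big)$.
- (d) The sum of $\sqrt{\omega\lambda}$ over the successful blocks is at least $\rho n/24$.

Indeed, (a), (b) and (c) fail with probability $O(1/m)$, by union bounds and Bernstein's inequality. Statement (d) fails with probability at most $0.02$, by (14) and Markov's inequality applied to the unsuccessful blocks.

Fix such a sample. In each successful block, *select* one cluster that witnesses the success.

**Assigning the margins.** The *default sign* of a region is positive for kinds $+$ and $0$, and nonpositive for kind $-$. An example in an unselected cluster requests an entry of $\mathbf t$ of the default sign and of rank at most $ki$. An example in a selected cluster requests an entry of the other sign and of rank at most $i$.

A window makes at most $2N\nu$ requests of the first type. It makes at most $6\nu$ of the second type, and none if it is of kind $0$. By (15), for small $\rho$, at most $q$ requests have a rank limit of at most $q$. Serving the requests in increasing order of their limits therefore satisfies them all with distinct entries. Each entry assigned within a window has absolute value at most $r$. The remaining entries go to the examples of the free region.

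Within each region, rearrange the entries so that they are nondecreasing along the unselected examples, and also along the selected examples. Do the same in the free region.

**The weight vector.** Note that $|\psi^{-1}(t)|\le2|t|$ for $|t|\le1/2$. On the region of a window, choose monotone functions $f_0$ and $f_1$, bounded in absolute value by $2r$, as follows:

- $f_0$ has the default sign, and equals $\psi^{-1}$ of the assigned entry at each unselected example;
- $f_1$ has the other sign, and equals $\psi^{-1}$ of the assigned entry at each selected example.

Let $f=f_1$ on the selected clusters and $f=f_0$ on the rest of the region. On the free region, let $f$ be a nondecreasing function, bounded by $1$ in absolute value, that equals $\psi^{-1}$ of the assigned entry at each example.

For each selected cluster $U$, let $v_U$ be the value of $f_1-f_0$ at its first atom, so that $|v_U|\le4r$. Write
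$$f(x)=g(x)+\sum_Uv_U\,I(x\in U).$$
On a region, the variation of $g$ is at most that of $f_0$ plus twice that of $f_1-f_0$. Hence $g$ is bounded by a constant and has total variation $O(\ln m)$. By Lemma 4.3 and (14), we have $f(x)=\mathbf w\cdot\mathbf z(x)$ with
$$\|\mathbf w\|^2\lesssim\ln^3m+\sum br^2\lesssim\ln^3m+\rho K .$$
For small $\rho$ and large $C_2$, this gives $\|\mathbf w\|^2\le2K$. The unused last coordinate lets us make $\|\mathbf w\|^2=2K$. Statements 1 and 2 now hold.

**The gap.** Let $U_0$ be the union of the regions of kind $-$ and the part of the free region where $f\le0$. This is an initial segment. The error set $\{f\le0\}$ is obtained from $U_0$ by removing the selected clusters of kind $-$ and adding the other selected clusters. Each such operation raises the deficit by at least $\sqrt{\omega\lambda}$. By (d),
$$m\big(R(h_{\mathbf w})-R_S(h_{\mathbf w})\big)\ge\frac{\rho n}{24}+\mathrm{def}(U_0).$$

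Windows of kind $-$ have $i\le mL$, so by (15) their selected clusters contain at most $mL$ examples. Thus $U_0$ contains at most $2mL$ examples. If its deficit is negative, then $mD(U_0)\le2mL$, and (c) and (13) give
$$-\mathrm{def}(U_0)\lesssim\sqrt{mL\ln m}+\ln m\lesssim n\sqrt{(\ln m)/K}.$$
For large $C_2$, this implies $\mathrm{def}(U_0)\ge-\rho n/48$. The gap is therefore at least $\rho\,\Delta(\mathbf t,K)/144$. ∎

**Corollary 4.1.** *Let $\mathcal B(\mathbf t,K)$ be any function that is symmetric in the entries of $\mathbf t$. Suppose that for all $D$, $\mathcal H$ and $P$, with probability at least $1/2$, every $Q$ satisfies $R(B_Q)\le\mathcal B(\mathbf t_Q,\mathrm{KL}(Q\|P))$. Then, at every $(\mathbf t,K)$ allowed in Theorem 4.1,*
$$\mathcal B(\mathbf t,K)\ge L(\mathbf t)+c\,\Delta(\mathbf t,K).$$
*Likewise, for large $m$, any such bound for linear classifiers in terms of their normalized margins is at least $L(\boldsymbol\gamma)+c\,\Delta(\boldsymbol\gamma,1)$ whenever $L(\boldsymbol\gamma)\le1/2$ and $\max_i|\gamma_i|\le c\ln^{-3/2}m$.*

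*Proof.* The event of Theorem 4.1 intersects the event on which the bound holds. For the second statement, take $K=C_2\ln^3m$ and $t_i=\psi(\sqrt{2K}\gamma_i)$. The classifier of Theorem 4.1 then has normalized margins $\boldsymbol\gamma$, and Lemma 2.1(ii) gives $\Delta(\mathbf t,K)\ge\Delta(\boldsymbol\gamma,1)/2$. ∎

The margins must be kept away from $\pm1$ in this converse. For a unanimous and correct vote, twice the Gibbs bound of Catoni (2007) is $O(K/m)$, whereas $\Delta$ has order $(K/m)\ln(em/K)$.

## 5. Conclusion

The functional $\Delta$ is, up to a universal constant, the generalization gap that a margin vector and a divergence can certify. The upper bound holds for arbitrary majority votes, with coefficient 1 on the training error. The converse holds at each margin vector in its range, and needs only linear classifiers with spherical Gaussian posteriors. In that range, a further improvement in order requires either information beyond margins and divergence, or a guarantee restricted to the output of a particular algorithm.

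Our constants are large, so the theorems identify the form of the best bound and do not yet provide competitive numerical certificates. We have not shown that the condition $K\ge C_2\ln^3m$ is needed in the converse, and we have not determined the optimal bound for nearly unanimous votes. The objective function of Section 3.1 is non-convex, and we make no claim about minimizing it efficiently.
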